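\documentclass[a4paper,12pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\fff}{\mathfrak{f}}
\newcommand{\gsol}{\mathfrak{g}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TC}{\mathit{TC}}
\newcommand{\UC}{\mathit{UC}}

\begin{document}

\title{Pareto Optimal and Clone Independent Tournament Solutions Are Asymptotically Evasive}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A {\em tournament} records the outcome of a comparison between every two of $n$ alternatives, and a {\em tournament solution} selects a set of winners from it. When comparisons are costly, one wants to determine the winners by querying few of the $\binom n2$ edges. Maiti and Dey showed that seven well-known solutions need $\Omega(n^2)$ queries, and asked about others. We show that, for deterministic algorithms, this cost is forced by standard axioms. Our main theorem says that every tournament solution which is independent of clones and Pareto optimal (that is, contained in the uncovered set) needs $\binom n2-O(n^2/\log n)$ queries in the worst case. This is an asymptotic counterpart, for tournament solutions, of the evasiveness conjecture for graph properties. Up to lower order terms, it determines the deterministic query complexity of the uncovered set, the Banks set, the bipartisan set, the minimal covering set, the minimal extending set, and the tournament equilibrium set. Weaker axioms already force $(1/4-o(1))n^2$ deterministic queries: it is enough that the solution is neutral and contained in the top cycle, or that it is nontrivial and independent of clones. For the four solutions that Maiti and Dey left open, we also prove an $\Omega(n^2)$ lower bound against bounded error randomized algorithms. Finally, if the top cycle is known to have at most $k$ vertices, then every neutral solution that is determined by the top cycle has deterministic query complexity $\Theta(n+k^2)$.
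\end{abstract}

\section{Introduction}

Choosing among alternatives on the basis of pairwise comparisons is a basic task in voting, decision analysis, and multiagent systems. If every two alternatives are compared and there are no ties, the outcomes form a {\em tournament}, that is, an orientation of a complete graph. A tournament may have no vertex that defeats all the others. For this reason, social choice theory offers many {\em tournament solutions}, each of which maps a tournament to a nonempty set of winners~\cite{Las97,BBH16}.

Tournament solutions are usually compared by the axioms that they satisfy. {\em Neutrality} asks that the names of the alternatives do not matter. {\em Smith consistency} asks that, if some group of alternatives defeats everything outside it, then the winners come from that group. {\em Pareto optimality} asks that no winner is covered, meaning that no other alternative defeats both the winner and everything that the winner defeats. {\em Independence of clones} asks that replacing an alternative by several variants of it, which behave identically towards the others, does not change which of the original alternatives are represented among the winners. Many of the best known solutions satisfy all four axioms.

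\subsection{Motivation}

A single comparison can require a poll or a clinical trial. Maiti and Dey~\cite{MD} therefore asked how many edges of a tournament one has to query in order to compute a tournament solution. They proved $\Omega(n^2)$ lower bounds for the Copeland set, the Slater set, the Markov set, the bipartisan set, the uncovered set, the Banks set, and the top cycle. Their arguments use the definitions of these particular solutions. They left open the query complexity of other solutions, naming the minimal covering set, the minimal extending set, the minimal TC-retentive set, and the tournament equilibrium set.

These results raise a more basic question. None of the classical solutions was designed to save comparisons. {\em Can one design a solution that satisfies the usual axioms and can be computed with few queries?} There is some reason for hope. A knockout competition finds a vertex of the top cycle with $n-1$ queries, and an uncovered vertex can be found with $O(n^{3/2})$ queries~\cite{SSW03}. Neither procedure is neutral, but neutrality alone is not expensive either: the rule that selects the Condorcet winner if there is one, and all vertices otherwise, needs fewer than $2n$ queries~\cite{BRS97,Pro08}.

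The corresponding question for graphs is classical. The Aanderaa--Rosenberg conjecture~\cite{Ros73}, proved by Rivest and Vuillemin~\cite{RV76}, says that every nontrivial monotone graph property needs $\Omega(n^2)$ deterministic queries. Karp conjectured that every such property is {\em evasive}, that is, it needs all $\binom n2$ queries. We prove counterparts of the first statement, and an asymptotic counterpart of the second, for tournament solutions. The axioms of social choice take the place of monotonicity.

\subsection{Our Contribution}

Our results are as follows. The first three concern deterministic algorithms.

\begin{itemize}
\item Every Pareto optimal tournament solution that is independent of clones has query complexity at least
\[\binom n2-O\left(\frac{n^2}{\log n}\right)\]
[Theorem~\ref{thm:main}]. This is our main result. The hidden constant does not depend on the solution. For odd $n$, the bound holds even for deciding whether the solution excludes any vertex at all. The theorem applies to the uncovered set, the iterated uncovered set, the Banks set, the bipartisan set, the minimal covering set, the minimal extending set, and the tournament equilibrium set [Corollary~\ref{cor:named}]. For comparison, the constructions of~\cite{MD} give about $n^2/4$ queries for the uncovered set and the Banks set, and about $n^2/8$ for the bipartisan set.

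\item Every neutral and Smith consistent solution has query complexity at least $(1/4-o(1))n^2$. Deciding whether one given vertex is a winner needs at least $(1/9-o(1))n^2$ queries [Theorem~\ref{thm:smith}]. This covers the seven solutions treated in~\cite{MD} and the four left open there.

\item For every nontrivial solution that is independent of clones, deciding whether one given vertex is a winner needs at least $(1/4-o(1))n^2$ queries [Theorem~\ref{thm:clone}]. The uncovered set shows that the constant $1/4$ is optimal [Observation~\ref{obs:uc}].

\item Every Smith consistent solution that contains the minimal covering set, the minimal extending set, the minimal TC-retentive set, or the tournament equilibrium set needs $\Omega(n^2)$ queries, even for randomized algorithms with bounded error [Theorem~\ref{thm:random}]. In particular, this holds for these four solutions themselves.

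\item If the top cycle is known to have at most $k$ vertices, it can be found deterministically with $O(n+k^2)$ queries [Theorem~\ref{thm:small_ub}]. The bound in~\cite{MD} is $O(nk\log(2n/k))$. Under the same promise, every neutral solution that is determined by the top cycle has deterministic query complexity $\Theta(n+k^2)$ [Theorem~\ref{thm:small}].
\end{itemize}

We do not know whether the three axiomatic lower bounds extend to randomized algorithms.

\subsection{Related Work}

The closest predecessor of this paper is the work of Maiti and Dey~\cite{MD}. For odd $n$, they showed that the Copeland, Slater, and Markov sets need exactly $\binom n2$ queries; see also Goyal et al.~\cite{GJR20}. Balasubramanian et al.~\cite{BRS97} and Procaccia~\cite{Pro08} determined the query complexity of the Condorcet winner. Arora and Kumar~\cite{AK26} recently studied several of these solutions in the quantum query model. Finding a single uncovered vertex, also called a king, is easier than computing the uncovered set and has a literature of its own~\cite{SSW03,MPS23,ILM26}. All these works consider specific solutions. We know of no earlier quadratic lower bound that is derived from axioms alone.

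Independence of clones was introduced by Tideman~\cite{Tid87}. Laffond et al.~\cite{LLL96} studied a stronger condition for tournaments, called composition consistency. Brandt et al.~\cite{BBS11} showed that composition consistency can reduce the {\em running time} of computing a solution once the tournament is known.

Our method builds on the work on graph properties. The alternating sum criterion of Lemma~\ref{lem:sum} goes back to Best et al.~\cite{BEL74} and Rivest and Vuillemin~\cite{RV76}. The counting of orbits modulo a prime in Lemma~\ref{lem:orbit} is the idea of Rivest and Vuillemin. Theorems~\ref{thm:smith} and~\ref{thm:clone} apply that idea to a complete bipartite set of edges, which contains at most $n^2/4$ edges. Kahn et al.~\cite{KSS84} used topology to prove Karp's conjecture when $n$ is a prime power. For general $n$, the best bound for monotone graph properties that we are aware of is $n^2/3-o(n^2)$~\cite{ST13}. These topological arguments need monotonicity, which our functions lack. The new ingredient that takes us from $n^2/4$ to almost all edges is Lemma~\ref{lem:gadget}. For randomized algorithms, Sun and Wang~\cite{SW26} recently improved the lower bound for monotone graph properties to $\Omega(n^{3/2})$.

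\subsection*{Organization}

Section~\ref{sec:prelim} contains the definitions and the alternating sum criterion. Section~\ref{sec:lb} proves the lower bounds for general tournaments. Section~\ref{sec:small} treats tournaments with a small top cycle, and Section~\ref{sec:con} lists open problems.

\section{Preliminaries}\label{sec:prelim}

For a finite set $K$, we write $\binom K2$ for the set of its two-element subsets, which we call {\em pairs}.

\subsection{Tournaments and Tournament Solutions}

Let $T$ be a tournament with vertex set $V(T)$. We write $u\succ v$, and say that $u$ {\em defeats} $v$, if the edge between them is directed from $u$ to $v$. Let $D(v)=\{u:v\succ u\}$ and $\overline D(v)=\{u:u\succ v\}$. We denote the subtournament induced on a set $X$ by $T|_X$. For a set $F$ of pairs, $T^F$ is the tournament obtained from $T$ by reversing the edges on the pairs in $F$.

For odd $q=2h+1$, the {\em cyclic tournament} $C_q$ has vertex set $\ZZ_q$, and each vertex $i$ defeats $i+1,\dots,i+h$. The maps $i\mapsto i+j$ are automorphisms of $C_q$, which we call {\em rotations}. The tournament $C_1$ is a single vertex.

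Let $\cS=(S_u)_{u\in V(T)}$ be a family of tournaments on disjoint nonempty sets $V_u$. The {\em blow-up} $T[\cS]$ is the tournament on $\bigcup_uV_u$ that agrees with $S_u$ on each $V_u$, and in which all of $V_u$ defeats all of $V_w$ whenever $u\succ w$ in $T$. We call the sets $V_u$ the {\em classes} of the blow-up, and the members of $V_u$ the {\em clones} of $u$.

A {\em tournament solution} $\fff$ maps every tournament $T$ to a nonempty set $\fff(T)\subseteq V(T)$. Our proofs refer to the following solutions. The others that we mention are defined in~\cite{BBH16,Las97}.

\begin{itemize}
\item {\bf Top cycle:} A nonempty set is {\em dominant} if each of its vertices defeats each vertex outside it. The top cycle $\TC(T)$ is the smallest dominant set. It is contained in every dominant set.

\item {\bf Uncovered set:} A vertex $u$ {\em covers} $v$ if $u\succ v$ and $D(v)\subseteq D(u)$. The uncovered set $\UC(T)$ consists of the vertices that no vertex covers.

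\item {\bf Banks set:} A vertex belongs to the Banks set if it is the top vertex of a transitive subtournament $Q$ such that no vertex defeats all of $Q$. A covered vertex is never in the Banks set.

\item {\bf Minimal covering set:} A nonempty set $X$ is {\em covering} if every $v\notin X$ is covered in $T|_{X\cup\{v\}}$. Every tournament has a unique inclusion-minimal covering set~\cite{Dut88}.

\item {\bf Minimal extending set:} A nonempty set $X$ is {\em extending} if no $v\notin X$ is in the Banks set of $T|_{X\cup\{v\}}$. The minimal extending set is the union of all inclusion-minimal extending sets~\cite{Bra11}.

\item {\bf Minimal retentive sets:} For a solution $\gsol$, a nonempty set $X$ is {\em $\gsol$-retentive} if $\gsol(T|_{\overline D(v)})\subseteq X$ for every $v\in X$ with $\overline D(v)\ne\emptyset$. The {\em minimal TC-retentive set} is the union of all inclusion-minimal $\TC$-retentive sets~\cite{BBFH14}. The {\em tournament equilibrium set} TEQ is defined recursively as the union of all inclusion-minimal TEQ-retentive sets~\cite{Sch90}.
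\end{itemize}

\subsection{Axioms}\label{sec:axioms}

A tournament solution $\fff$ is

\begin{itemize}
\item {\bf neutral} if every isomorphism from $T$ to $T'$ maps $\fff(T)$ onto $\fff(T')$;
\item {\bf nontrivial} if $\fff(T)\ne V(T)$ for some $T$;
\item {\bf Smith consistent} if $\fff(T)\subseteq\TC(T)$ for every $T$;
\item {\bf Pareto optimal} if $\fff(T)\subseteq\UC(T)$ for every $T$;
\item {\bf independent of clones} if, for every blow-up $T[\cS]$ and every $u\in V(T)$,
\[\fff(T[\cS])\cap V_u\ne\emptyset\iff u\in\fff(T).\]
\end{itemize}

The name of the fourth axiom comes from voting: a rule based on the majority relation is Pareto optimal if and only if it selects only uncovered alternatives~\cite{BGH16}. Pareto optimality implies Smith consistency. Independence of clones implies neutrality, which is the case where every class is a single vertex.

We use the following known facts when we apply our theorems to named solutions. The uncovered set, the iterated uncovered set, the Banks set, the bipartisan set, the minimal covering set, the minimal extending set, and TEQ are contained in the uncovered set. They are also {\em composition consistent}, which means that $\fff(T[\cS])=\bigcup_{u\in\fff(T)}\fff(S_u)$ for every blow-up~\cite{LLL96,Las97,Bra11,BHS17}. Hence they are Pareto optimal and independent of clones. The top cycle is independent of clones as well. The Copeland, Slater, and Markov sets and the minimal TC-retentive set are neutral and Smith consistent~\cite{Las97,BBFH14}.

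\subsection{Query Model}

An algorithm knows the $n$ vertices of the input tournament. A {\em query} names a pair and reveals the direction of its edge. The {\em query complexity} of $\fff$ is the least worst case number of queries of a deterministic algorithm that outputs $\fff(T)$. The {\em membership complexity} of $\fff$ is defined in the same way for the task of deciding whether $v\in\fff(T)$, where the vertex $v$ is given. It is at most the query complexity. Algorithms are deterministic except in Theorem~\ref{thm:random}.

\subsection{Alternating Sums}

Let $\phi$ be a $\{0,1\}$-valued function on the tournaments with vertex set $V(T)$, and let $E$ be a set of pairs. We define
\[\sigma(\phi,T,E)=\sum_{F\subseteq E}(-1)^{|F|}\phi(T^F).\]
If $E_1$ and $E_2$ are disjoint, then grouping the terms by $F\cap E_2$ gives
\begin{equation}\label{eq:split}
\sigma(\phi,T,E_1\cup E_2)=\sum_{G\subseteq E_2}(-1)^{|G|}\sigma(\phi,T^G,E_1).
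\end{equation}
The following criterion is standard. We include its short proof.

\begin{lemma}[\cite{BEL74,RV76}]\label{lem:sum}
Suppose that $\sigma(\phi,T,E)\neq0$. Then every algorithm that computes $\phi$ on the inputs $T^F$, $F\subseteq E$, queries all the pairs of $E$ on at least one of these inputs.
\end{lemma}

\begin{proof}
Suppose not. Fix an order of $E$, and let $e(F)$ be the first pair of $E$ that is not queried on the input $T^F$. Let $F'$ be the symmetric difference of $F$ and $\{e(F)\}$. The algorithm runs identically on $T^F$ and $T^{F'}$. Hence $e(F')=e(F)$ and $\phi(T^{F'})=\phi(T^F)$. The map $F\mapsto F'$ therefore matches the terms of the sum in cancelling pairs, and the sum is zero.
\end{proof}

\section{Query Complexity Lower Bounds of Tournament Solutions}\label{sec:lb}

We begin by showing that, modulo a prime, an alternating sum survives a blow-up by cyclic tournaments. Given a blow-up $T[\cS]$ and a set $E$ of pairs of $T$, we write $\widehat E$ for the set of all pairs $\{x,y\}$ with $x\in V_u$, $y\in V_w$, and $\{u,w\}\in E$.

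\begin{lemma}\label{lem:orbit}
Let $p$ be an odd prime, $T[\cS]$ a blow-up, $K\subseteq V(T)$, and $E=\binom K2$. Suppose that, for every $u\in K$, the tournament $S_u$ is cyclic and its order is a power of $p$, possibly $1$. Let $\phi$ be a $\{0,1\}$-valued function on the tournaments with vertex set $\bigcup_uV_u$. Suppose that $\phi$ does not change when the vertices are renamed by a rotation of a class $V_u$ with $u\in K$. Then
\[\sigma\bigl(\phi,T[\cS],\widehat E\bigr)\equiv\sum_{F\subseteq E}(-1)^{|F|}\phi\bigl(T^F[\cS]\bigr)\pmod p.\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be the group that rotates the classes $V_u$, $u\in K$, independently of each other and fixes all other vertices. Its order is a power of $p$. Every $\gamma\in\Gamma$ is an automorphism of $T[\cS]$ and permutes $\widehat E$. Thus $\gamma$ maps $T[\cS]^G$ to $T[\cS]^{\gamma G}$ for every $G\subseteq\widehat E$. It follows that the term $(-1)^{|G|}\phi(T[\cS]^G)$ is constant on each orbit of $\Gamma$ on the subsets of $\widehat E$. The size of an orbit is either $1$ or a multiple of $p$. So, modulo $p$, only the sets $G$ that are fixed by $\Gamma$ contribute.

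For each $\{u,w\}\in E$, the group $\Gamma$ acts transitively on the pairs between $V_u$ and $V_w$. Hence the fixed sets are exactly the sets $\widehat F$ with $F\subseteq E$. We have $T[\cS]^{\widehat F}=T^F[\cS]$. Moreover, $|\widehat F|$ and $|F|$ have the same parity, since $|V_u||V_w|$ is odd for all $u,w\in K$.
\end{proof}

Applying this lemma to a single edge already gives a quadratic lower bound.

\begin{theorem}\label{thm:smith}
Every neutral and Smith consistent tournament solution has query complexity at least $(1/4-o(1))n^2$ and membership complexity at least $(1/9-o(1))n^2$.
\end{theorem}

\begin{proof}
Let $\fff$ be such a solution, and let $p$ be an odd prime with $2p<n$. Let $T$ be the transitive tournament $a\succ b\succ z$, let $K=\{a,b\}$, and let $E=\binom K2$. Take $S_a$ and $S_b$ to be copies of $C_p$, and $S_z$ to be any tournament on $n-2p$ vertices. Define $\phi(T')=1$ if $\fff(T')\subseteq V_a$, and $\phi(T')=0$ otherwise. By neutrality, $\phi$ is invariant under rotations of $V_a$ and $V_b$.

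The class $V_a$ is dominant in $T[\cS]$, and the class $V_b$ is dominant in $T^E[\cS]$. So $\phi(T[\cS])=1$ and $\phi(T^E[\cS])=0$. Lemma~\ref{lem:orbit} gives $\sigma(\phi,T[\cS],\widehat E)\equiv1\pmod p$. An algorithm for $\fff$ also computes $\phi$, so it needs $|\widehat E|=p^2$ queries by Lemma~\ref{lem:sum}. By the prime number theorem, we can take $p=(1/2-o(1))n$.

For membership, let $p$ be an odd prime with $3p<n$. Let $T$ consist of a cycle $a\succ b\succ c\succ a$ and a vertex $z$ that loses to all three. Take $S_a,S_b,S_c$ to be copies of $C_p$, and $S_z$ to be any tournament on $n-3p$ vertices. Keep $K=\{a,b\}$ and $E=\binom K2$. Fix $v\in V_c$, and let $\phi(T')$ indicate whether $v\in\fff(T')$. Rotations of $V_a$ and $V_b$ fix $v$, so they preserve $\phi$.

In $T[\cS]$, the set $V_a\cup V_b\cup V_c$ is dominant, and the automorphism group acts transitively on it. Hence $\fff$ selects all of this set, and $\phi(T[\cS])=1$. In $T^E[\cS]$, the class $V_b$ is dominant, so $\phi(T^E[\cS])=0$. As before, $p^2$ queries are needed, and we can take $p=(1/3-o(1))n$.
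\end{proof}

The examples in the introduction show that neutrality cannot be dropped from Theorem~\ref{thm:smith}. They also show that Smith consistency cannot be weakened to the requirement that a Condorcet winner, when it exists, is the only winner. We next show that independence of clones is enough by itself.

\begin{theorem}\label{thm:clone}
Every nontrivial tournament solution that is independent of clones has membership complexity, and hence query complexity, at least $(1/4-o(1))n^2$. Here the term $o(1)$ may depend on the solution.
\end{theorem}

\begin{proof}
Take a tournament with a vertex that $\fff$ does not select, and replace this vertex by a copy of $C_3$. Call the result $T_0$, and let $v$ be one of the three clones. Then $T_0$ has at least four vertices, $v\notin\fff(T_0)$, and both $D(v)$ and $\overline D(v)$ are nonempty.

Obtain $T_1$ from $T_0$ by directing every edge between $D(v)$ and $\overline D(v)$ towards $\overline D(v)$. Then $T_1$ is a blow-up of $C_3$ with classes $\{v\}$, $D(v)$, and $\overline D(v)$. By neutrality, $\fff$ selects all of $C_3$. By independence of clones, $v\in\fff(T_1)$.

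Now pass from $T_0$ to $T_1$ by reversing one edge at a time. We find a tournament $T$ and a pair $K=\{a,b\}$ with $v\notin K$ such that, for $E=\binom K2$, we have $v\notin\fff(T)$ and $v\in\fff(T^E)$. Choose a vertex $z\notin\{v,a,b\}$. Let $p$ be the largest prime with $2p\le n-|V(T)|$, which is odd for large $n$. Replace $a$ and $b$ by copies of $C_p$, replace $z$ by a tournament that brings the number of vertices to $n$, and keep the other vertices as they are.

Let $\phi(T')$ indicate whether $v\in\fff(T')$. By neutrality, $\phi$ is invariant under rotations of $V_a$ and $V_b$. By independence of clones, $\phi(T[\cS])=0$ and $\phi(T^E[\cS])=1$. Lemmas~\ref{lem:orbit} and~\ref{lem:sum} now show that $p^2=(1/4-o(1))n^2$ queries are needed.
\end{proof}

The constant in the membership bound of Theorem~\ref{thm:clone} cannot be improved.

\begin{observation}\label{obs:uc}
The uncovered set has membership complexity at most $(n-1)^2/4+n-1$.
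\end{observation}

\begin{proof}
Query the edges at $v$, and then the edges between $D(v)$ and $\overline D(v)$. These determine whether some vertex covers $v$.
\end{proof}

We now turn to the main theorem. The proofs above blow up one edge, and so they cannot force more than $n^2/4$ queries. Our plan is to find a small tournament in which the alternating sum over a {\em large clique} is nonzero, and then to give almost all the $n$ vertices to the clones of this clique.

Until the end of the proof of Theorem~\ref{thm:main}, fix a Pareto optimal solution $\fff$ that is independent of clones. For every tournament $T$, define
\[\chi(T)=\begin{cases}1&\text{if }\fff(T)=V(T),\\0&\text{otherwise.}\end{cases}\]
By neutrality, $\chi$ is invariant under isomorphisms.

\begin{observation}\label{obs:chi}
If every member of $\cS$ is a cyclic tournament, then $\chi(T[\cS])=\chi(T)$.
\end{observation}

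\begin{proof}
A rotation of one class is an automorphism of $T[\cS]$. By neutrality, $\fff(T[\cS])$ is therefore a union of classes. By independence of clones, these are the classes of the vertices in $\fff(T)$.
\end{proof}

An {\em $r$-gadget} is a tournament $T$ together with a set $K$ of $r$ of its vertices such that
\[\sigma\Bigl(\chi,T,\tbinom K2\Bigr)\not\equiv0\pmod3.\]
The next lemma enlarges a gadget by cloning one vertex of $K$ many times. If the clones are arranged cyclically, independence of clones keeps the alternating sum nonzero. If they are arranged transitively, Pareto optimality makes every term of the sum zero. So the sum depends on some edge between two clones, and these two clones can both join the clique.

\begin{lemma}\label{lem:gadget}
For every $r\ge1$, there is an $r$-gadget whose number $m$ of vertices is odd and satisfies $2r-1\le m\le3\cdot2^{r-1}$.
\end{lemma}

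\begin{proof}
We use induction on $r$. For $r=1$, take the tournament with one vertex. Then $\binom K2$ is empty, and the sum equals $1$.

Now let $(T,K)$ be an $r$-gadget on $m$ vertices as in the statement, and let $E=\binom K2$. Fix $a\in K$. Let $q$ be the least power of $3$ that is greater than $2^{r-1}$, so that $3\le q\le3\cdot2^{r-1}$. Let $A$ be a set of $q$ new vertices. For a tournament $S$ on $A$, let $T_S$ be the blow-up of $T$ that replaces $a$ by $S$ and keeps every other vertex. The set
\[\widehat E=\binom{K\setminus\{a\}}2\cup\bigl\{\{x,u\}:x\in A,\ u\in K\setminus\{a\}\bigr\}\]
does not depend on $S$, and it contains no pair inside $A$. Define
\[c(S)=\sigma\bigl(\chi,T_S,\widehat E\bigr).\]

First let $S$ be a copy of $C_q$. Lemma~\ref{lem:orbit} with $p=3$ and Observation~\ref{obs:chi} give
\[c(S)\equiv\sum_{F\subseteq E}(-1)^{|F|}\chi(T^F)=\sigma(\chi,T,E)\not\equiv0\pmod3.\]

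Next let $S$ be transitive, and consider $(T_S)^G$ for any $G\subseteq\widehat E$. The edges between one vertex of $A$ and the set $K\setminus\{a\}$ can be oriented in $2^{r-1}<q$ ways. So two vertices $x\succ y$ of $A$ have the same orientations towards $K\setminus\{a\}$. They also have the same orientations towards $V(T)\setminus K$, since none of those edges is in $\widehat E$. Inside $A$, the vertex $x$ defeats every vertex that $y$ defeats, because $S$ is transitive. Hence $x$ covers $y$ in $(T_S)^G$. By Pareto optimality, $y$ is not selected, and so $\chi((T_S)^G)=0$. This holds for every $G$, and thus $c(S)=0$.

We can pass from a cyclic tournament on $A$ to a transitive one by reversing one edge at a time. The value of $c$ modulo $3$ changes at some step. So there are a tournament $S$ on $A$ and a pair $e=\{a_1,a_2\}\subseteq A$ with $c(S)\not\equiv c(S^{\{e\}})\pmod3$. By~\eqref{eq:split},
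\[\sigma\bigl(\chi,T_S,\widehat E\cup\{e\}\bigr)=c(S)-c(S^{\{e\}})\not\equiv0\pmod3.\]

Let $K'=(K\setminus\{a\})\cup\{a_1,a_2\}$. This set has $r+1$ vertices, and $\binom{K'}2\subseteq\widehat E\cup\{e\}$. Apply~\eqref{eq:split} again, with $E_1=\binom{K'}2$ and $E_2=(\widehat E\cup\{e\})\setminus E_1$. The left side is nonzero modulo $3$, so the same is true of some term on the right side. That is, for some $G\subseteq E_2$,
\[\sigma\Bigl(\chi,(T_S)^G,\tbinom{K'}2\Bigr)\not\equiv0\pmod3.\]
Thus $((T_S)^G,K')$ is an $(r+1)$-gadget. It has $m+q-1$ vertices. This number is odd, at least $2r+1$, and at most $3\cdot2^r$.
\end{proof}

The prime $3$ has served only to show that a certain integer is nonzero. For the final blow-up we switch to a large prime that does not divide this integer. This lets us handle every $n$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n\ge2$, every Pareto optimal tournament solution $\fff$ that is independent of clones has query complexity at least
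\[\binom n2-\frac{Cn^2}{\log n}.\]
For odd $n$, the same bound holds for deciding whether $\fff(T)=V(T)$.
\end{theorem}

\begin{proof}
By choosing $C$ large, we may assume that $n$ exceeds any fixed absolute constant. Let $r=\lfloor\frac12\log_2n\rfloor$. Let $(T,K)$ be the $r$-gadget given by Lemma~\ref{lem:gadget}, and let $E=\binom K2$. The number $m$ of vertices of $T$ is odd and satisfies $r<m\le\frac32\sqrt n$. The integer $s=\sigma(\chi,T,E)$ is nonzero, and $|s|\le2^{\binom r2}$. Hence $s$ has at most $\binom r2$ distinct prime divisors.

Let $x=(n-m)/r$. We use the prime number theorem in the form
\[\pi(x)=\int_2^x\frac{dt}{\ln t}+O\left(\frac x{\ln^3x}\right),\]
where $\pi(x)$ is the number of primes up to $x$~\cite{Dav00}. It shows that the interval $(x-x/\ln x,\,x]$ contains $\Omega(x/\ln^2x)$ primes. For large $n$, this is more than $\binom r2$. So the interval contains an odd prime $p$ that does not divide $s$.

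Fix a vertex $z\in V(T)\setminus K$, and define a blow-up $T[\cS]$ as follows. Replace every vertex of $K$ by a copy of $C_p$. Replace $z$ by a tournament $S_z$ on
\[n-rp-(m-r-1)\]
vertices. This number is positive, because $rp\le n-m$. Keep the remaining $m-r-1$ vertices as they are. The blow-up has exactly $n$ vertices.For a tournament $T'$ on these $n$ vertices, let $\phi(T')$ indicate whether $\fff(T')$ meets every class $V_u$. A rotation maps each class to itself, so $\phi$ is invariant under rotations by neutrality. By independence of clones, $\phi(T^F[\cS])=\chi(T^F)$ for every $F\subseteq E$. Lemma~\ref{lem:orbit} therefore gives
\[\sigma\bigl(\phi,T[\cS],\widehat E\bigr)\equiv s\not\equiv0\pmod p.\]
An algorithm for $\fff$ also computes $\phi$. By Lemma~\ref{lem:sum}, its worst case number of queries is at least
\[|\widehat E|=\binom r2p^2=\frac12\Bigl(1-\frac1r\Bigr)(rp)^2\ge\frac12\Bigl(1-\frac1r\Bigr)\Bigl(1-\frac1{\ln x}\Bigr)^2(n-m)^2.\]
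We have $r=\Theta(\log n)$, $\ln x=\Theta(\log n)$, and $m=O(\sqrt n)$, all with absolute constants. So the right side is at least $\binom n2-O(n^2/\log n)$.

Now suppose that $n$ is odd. Since $p$ and $m$ are odd, the order of $S_z$ is odd, and we can take $S_z$ to be cyclic. Observation~\ref{obs:chi} then gives $\chi(T^F[\cS])=\chi(T^F)$ for every $F\subseteq E$. Hence the same argument applies with $\chi$ in place of $\phi$.
\end{proof}

Querying every edge computes any solution. So Theorem~\ref{thm:main} and the facts in Section~\ref{sec:axioms} give the following.

\begin{corollary}\label{cor:named}
The uncovered set, the iterated uncovered set, the Banks set, the bipartisan set, the minimal covering set, the minimal extending set, and the tournament equilibrium set all have query complexity $(1-o(1))\binom n2$.
\end{corollary}

We close this section with randomized algorithms. Here we use a direct construction, which covers all four solutions left open in~\cite{MD}.

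\begin{theorem}\label{thm:random}
Let $\fff_0$ be the minimal covering set, the minimal extending set, the minimal TC-retentive set, or the tournament equilibrium set. Let $\fff$ satisfy $\fff_0(T)\subseteq\fff(T)\subseteq\TC(T)$ for every $T$. Consider a randomized algorithm that outputs $\fff(T)$ with probability at least $2/3$ on every input. For $n\ge10$, it makes at least $(n^2-4)/24$ queries in expectation on some input.
\end{theorem}

\begin{proof}
Choose an odd $m=2h+1\ge5$ with $|m-n/2|\le1$. Let $T$ have vertex set $A\cup B$, where $A=\ZZ_m$ induces $C_m$, the set $B$ induces any tournament on $n-m$ vertices, and $A$ is dominant. Then $\fff(T)\subseteq A$. For $b\in B$ and $i\in A$, obtain $T_{b,i}$ from $T$ by reversing two edges, so that $b$ defeats $i$ and $i+h$. We claim that $\fff_0(T_{b,i})\not\subseteq A$.

\begin{itemize}
\item {\bf Covering and extending sets:} Every covering set is extending. So it is enough to show that no $X\subseteq A$ is extending in $T_{b,i}$. Suppose that some $X$ is. For $v\in A\setminus X$, the set $\{v\}\cup(D(v)\cap X)$ is transitive with top vertex $v$. Some vertex of $X$ must defeat all of this set, and that vertex covers $v$ in the subtournament on $X\cup\{v\}$. Hence $X$ is a covering set of $C_m$. The minimal covering set of $C_m$ is $A$ by neutrality, so $X=A$.

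The vertices of $A$ that defeat $i$ are $i+h+1,\dots,i+2h$. Those that defeat $i+h$ are $i,\dots,i+h-1$. So no vertex of $A$ defeats both. The transitive set $\{b,i,i+h\}$ therefore puts $b$ in the Banks set of the subtournament on $A\cup\{b\}$, which is a contradiction.

\item {\bf Retentive sets:} Let $\gsol$ be the top cycle or TEQ, and suppose that $X\subseteq A$ is $\gsol$-retentive in $T_{b,i}$. For $v\in A\setminus\{i+h\}$, the set $\overline D(v)$ consists of $v-h,\dots,v-1$, together with $b$ when $v=i$. The vertex $v-h$ defeats all the other members of this set. Since $\gsol$ is Smith consistent, $v\in X$ implies $v-h\in X$. As $h$ and $m$ are coprime, it follows that $i+h\in X$.

The set $\overline D(i+h)$ induces a blow-up of $C_3$ with classes $\{b\}$, $\{i\}$, and $\{i+1,\dots,i+h-1\}$. Since $\gsol$ is independent of clones, it selects $b$ in this subtournament. So $b\in X$, which is a contradiction.
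\end{itemize}

This proves the claim, and so $\fff(T_{b,i})\not\subseteq A$. The algorithm therefore outputs a subset of $A$ with probability at least $2/3$ on $T$, and with probability at most $1/3$ on $T_{b,i}$. With the same random choices, the two runs coincide until one of the two reversed edges is queried. So the run on $T$ queries one of these two edges with probability at least $1/3$. There are $m(n-m)$ choices of $(b,i)$, and each edge is reversed in at most two of them. The expected number of queries on $T$ is thus at least $m(n-m)/6\ge(n^2-4)/24$.
\end{proof}

\section{Results for Tournaments with Small Top Cycle}\label{sec:small}

In this section, the algorithm is given an integer $k\le n$ and is promised that the top cycle has at most $k$ vertices. The upper bound uses the classical tree selection method for sorting~\cite[Section 5.2.3]{Knu98}.

\begin{theorem}\label{thm:small_ub}
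Under this promise, the top cycle and all the edges inside it can be found with at most $n+k\lceil\log_2n\rceil+\binom k2=O(n+k^2)$ queries.
\end{theorem}

\begin{proof}
Place the vertices at the leaves of a binary tree of depth $\lceil\log_2n\rceil$, and play a knockout competition with $n-1$ queries. Remove the overall winner from its leaf, and replay the matches on the path from that leaf to the root. A vertex without an opponent advances with no query. Repeat this until a set $Y$ of $k$ vertices has been removed. Finally, query all the pairs inside $Y$. The total number of queries is at most the stated bound, and $k\log_2n\le k^2+\log_2^2n$.

A vertex of $\TC(T)$ wins every match against a vertex outside $\TC(T)$. So, as long as some vertex of $\TC(T)$ remains, the overall winner belongs to $\TC(T)$. It follows that $\TC(T)\subseteq Y$. The set $\TC(T)$ is dominant in $T|_Y$, and any subset of it that is dominant in $T|_Y$ is also dominant in $T$. Hence $\TC(T)=\TC(T|_Y)$, which the algorithm can compute.
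\end{proof}

We say that $\fff$ is {\em determined by the top cycle} if $\fff(T)=\fff(T|_{\TC(T)})$ for every $T$. Such a solution is Smith consistent. Maiti and Dey~\cite{MD} showed that the seven solutions of their quadratic lower bounds have this property. Every Smith consistent and composition consistent solution has it too, because a tournament with $\TC(T)\ne V(T)$ is a blow-up of a single edge with $\TC(T)$ as the upper class.

\begin{theorem}\label{thm:small}
Let $n\ge2$, and suppose that the top cycle is promised to have at most $k\le n$ vertices. Then every neutral tournament solution that is determined by the top cycle has query complexity $\Theta(n+k^2)$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:small_ub}.

For the lower bound, first run the algorithm on a transitive tournament. Suppose that it queries no edge at some vertex $v$. Then its answers are consistent with a transitive tournament in which $v$ is first, and with one in which $v$ is last. Both satisfy the promise, and $v$ is a winner in only one of them. So the algorithm makes at least $n/2$ queries. This settles the case $k<7$.

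For $k\ge7$, Bertrand's postulate gives an odd prime $p=\Omega(k)$ with $2p<k$. Use the first construction in the proof of Theorem~\ref{thm:smith} with this prime. In each tournament $T[\cS]^G$ with $G\subseteq\widehat E$, the set $V_a\cup V_b$ is dominant, so the promise holds. Lemma~\ref{lem:sum} uses only these inputs. Hence $p^2=\Omega(k^2)$ queries are needed.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:con}

For deterministic algorithms, the high query complexity of tournament solutions follows from their axioms. Neutrality and Smith consistency already force about half of all comparisons in the worst case. Pareto optimality and independence of clones force all but a vanishing fraction of them.

Several questions remain open. The first is whether the solutions in Theorem~\ref{thm:main} need exactly $\binom n2$ queries for large $n$. Our error term comes from the exponential size of the gadgets in Lemma~\ref{lem:gadget} and from the choice of the prime. The second is whether neutrality and Pareto optimality alone force $(1-o(1))\binom n2$ queries; Theorem~\ref{thm:smith} gives half of this. The third is whether any of our sets of axioms forces $\Omega(n^2)$ queries for randomized algorithms. This would be the tournament counterpart of the randomized Aanderaa--Karp--Rosenberg conjecture discussed in~\cite{SW26}.

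\end{document}
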